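# A Dichotomy for Approximating Higher-Order MRFs with Filter Priors on Periodic Grids of Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graph cut methods have approximation bounds for higher-order Markov Random Fields (MRFs) whose cliques cost nothing exactly on constant labelings. Priors built from linear filters, such as Fields of Experts and curvature priors, generally lack this property. We determine which of them admit a multiplicative bound, in every dimension and for both scalar and vector labels. The setting is a periodic grid with fixed rational filters, penalties that vanish only at zero response, a fixed finite set of integer labels, and arbitrary nonnegative data terms.

The zero-energy states of a prior single out finitely many subspaces, and the answer depends on a nesting condition on these subspaces. If the condition fails, then for large enough label sets it is NP-hard to approximate the energy within any factor. If it holds and the labels are scalar, a constant number of max-flows gives ratio $Cf^{\max}/f^{\min}$, where $C$ depends only on the filters and the label set. For vector labels we obtain this ratio under an additional thinness condition. Without thinness we prove only a ratio linear in the number of pixels.

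## 1. Higher-order filter priors

Fix, Wang and Zabih [7] gave a primal-dual algorithm for higher-order MRFs with cliques of size $k$. Its ratio is $kf^{\max}/f^{\min}$ on *weakly associative* energies, in which a clique has zero cost exactly when its labels agree. Their applications, second-order stereo [19] and Field of Experts denoising [17], use priors outside this class. Both penalize the responses of linear filters, and many non-constant patches have zero response. We ask which priors of this kind can have an approximation bound at all.

The pixels are $\mathcal V=(\mathbb Z/n)^d$ with $n\ge3$, and the labels form a finite set $\mathcal L\subset\mathbb Z^c$. Let $R=\mathbb Q[X_1^{\pm1},\dots,X_d^{\pm1}]$ act on functions by $(X^tx)(p)=x(p+t)$. A **filter** is an element $\phi=\sum_tX^t\phi_t$ of $R^c$. Its response is $(\phi x)(p)=\sum_t\phi_t\cdot x(p+t)$, and it *annihilates* $x$ if $\phi x=0$. A **prior** is a list of filters $J_1,\dots,J_r$. We minimize

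$$f(x)=D(x)+P(x)=\sum_{p\in\mathcal V}f_p(x(p))+\sum_{p\in\mathcal V}\sum_{j=1}^r\psi_{p,j}\big((J_jx)(p)\big).\tag{1}$$

The data terms $f_p\ge0$ are arbitrary. The penalties satisfy $\psi_{p,j}(0)=0$ and take values in $[f^{\min},f^{\max}]$, with $f^{\min}>0$, on all attainable nonzero responses. The clique $(p,j)$ is **violated** if its response is nonzero.

The prior and $\mathcal L$ are fixed, and constants may depend on them. The input is $n$ together with rational cost tables. We identify labelings of $\mathcal V$ with their periodic extensions to $\mathbb Z^d$.

### 1.1. Summary of results

The classification depends only on the filters. Throughout, a subspace means a linear subspace of $\mathbb Q^d$.

**Definition 1.** *A* **ground state** *is a map $x:\mathbb Z^d\to\mathbb Q^c$ with finite range that is annihilated by every $J_j$. For a subspace $V$, a* **$V$-state** *is a ground state that is invariant under a finite-index subgroup of $V\cap\mathbb Z^d$ and vanishes beyond some bounded distance from $V$.*

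*Let $N$ be the module of filters annihilating all ground states, and $N_V$ the module of filters annihilating all $V$-states. A subspace $U$ is a* **flat** *if some filter lies in $N_V$ for every $V\subsetneq U$ but does not lie in $N_U$.*

Informally, the flats are the directions of the blobs, wires, sheets and so on that the prior does not charge for and that cannot be assembled from lower-dimensional ones. We will see that there are finitely many.

Write $\phi|_S$ for the filter that keeps only the terms of $\phi$ with $t\in S$. A module **splits along** a subspace $H$ if it is closed under restriction to each translate of $H$.

**Definition 2.** *The* **reach** *$U^+$ of a flat $U$ is the smallest subspace along which $N_U$ splits. The prior is* **nested** *if its flats and their reaches are totally ordered by inclusion and $\dim U^+\le\dim U+1$ for every flat. It is* **thin** *if $U^+=U$ for every flat.*

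Let $x^*$ be an optimal labeling. We prove the following.

* If the prior is nested and thin, a constant number of max-flows finds $x$ with $f(x)\le D(x^*)+C\frac{f^{\max}}{f^{\min}}P(x^*)$ (Theorem 10).
* If the prior is nested, a linear-time algorithm gives the same bound with $r|\mathcal V|$ in place of $C$ (Theorem 11).
* If the prior is not nested and $\mathcal L$ contains a large enough cube around $0$, it is NP-hard to decide whether $f(x^*)=0$ (Theorem 13).

So, unless P = NP, the nested priors are exactly those that admit some multiplicative bound in polynomial time for every label set.

Every scalar prior ($c=1$) is thin (Corollary 6). For scalar priors with bounded $f^{\max}/f^{\min}$, graph cuts therefore give a constant ratio whenever the flats form a chain, and otherwise no ratio is achievable for large label sets. We do not determine the best ratio for nested vector priors that are not thin.

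Section 2 reviews related work and Section 3 describes the ground states. Sections 4 and 5 give the algorithms and the hardness proof, and Section 6 applies the criterion to examples.

## 2. Related Work

### 2.1. Graph cuts and approximation bounds

Bounds for metric pairwise energies come from α-expansion [1], LP rounding [11] and primal-dual methods [12]. Higher-order versions cover weakly associative energies [7] and diversities [5]. We know of no published multiplicative bound for general energies of the form (1). The planar scheme of [8] maximizes a nonnegative score, which does not give a ratio for the energy.

General pairwise energies are inapproximable even on planar graphs [15]. Dalmau, Krokhin and Manokaran [2] study which clique functions allow a constant ratio on arbitrary hypergraphs. Those hardness results do not transfer to (1), where every translate of every filter is present.

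Our algorithm uses patches as labels, as in [16]. It combines solutions up a tree of labels, as in [3, 13], and it keeps dual heights, as in [7, 12]. The new point is that nested thin priors carry such a tree.

### 2.2. Configurations with an annihilator

Kari and Szabados [10] proved that an integer configuration with finite range and a nonzero annihilating polynomial is annihilated by a product of binomials $X^t-1$. In two dimensions they also described the prime components of its annihilator. Kari and Moutot [9] relate planar periodicity to the directions of an annihilator's factors.

Lemma 3 and Step 1 of Proposition 4 adapt the dilation and Vandermonde argument of [10]. Comparing divisibility with size in this way goes back at least to Dobrowolski [4]. For scalar periodic states, the finiteness of the flats corresponds to Laurent's theorem on torsion points [14]. Studying a shift-invariant linear system through associated primes is standard in algebraic dynamics [18].

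We use two facts from commutative algebra [6, Ch. 3]. A finitely generated $R$-module has finitely many *associated primes*, meaning prime ideals that are annihilators of elements. Every nonzero element has a multiple whose annihilator is one of them.

## 3. The Structure of Ground States

Given a finite family $\mathcal U$ of subspaces and an integer $q\ge1$, a **basic state** is a $U$-state with $U\in\mathcal U$ that is invariant under $q(U\cap\mathbb Z^d)$. We call $(\mathcal U,q)$ **spanning** if every filter that annihilates all basic states lies in $N$. A local linear identity then holds for all ground states once it holds for basic states.

Write $\|F\|_1$ for the sum of the absolute coefficients of $F\in R$.

**Lemma 3.** *Let $y:\mathbb Z^d\to\mathbb Q$ have finite range, let $F\in R$ have integer coefficients, and let $\ell>\|F\|_1$ be prime. If a power of $F$ annihilates $y$, then so does a power of $F(X^\ell)$.*

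*Proof.* Scale $y$ to be integral, and suppose $F^ay=0$. We have $F(X^\ell)=F^\ell+\ell G$ with $G$ integral. By the binomial theorem, every entry of $F(X^\ell)^Ky$ is divisible by $\ell^{K-a}$. These entries are at most $\|F\|_1^K\|y\|_\infty$ in absolute value, so they vanish for large $K$. □

**Proposition 4.** *There is a spanning pair $(\mathcal U,q)$ such that each $U\in\mathcal U$ has a filter $\phi_U\notin N_U$ with $(X^{qt}-1)\phi_U\in N$ for all $t\in U\cap\mathbb Z^d$.*

*Proof.* Let $M=R^c/N$. For an associated prime $\mathfrak p$ of $M$, define the group $\Lambda=\{t:X^t-1\in\mathfrak p\}$, and let $U$ be its span. Let $\mathcal U$ consist of these spans. Choose $q$ so that $q(U\cap\mathbb Z^d)\subseteq\Lambda$ for every associated prime.

Let $\phi$ be a filter whose class in $M$ has annihilator $\mathfrak p$. We will construct a $\Lambda$-invariant $U$-state that $\phi$ does not annihilate. This shows that $\phi$ can serve as $\phi_U$. It also shows that $(\mathcal U,q)$ is spanning, because every filter outside $N$ has a multiple of this form.

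Let $\mathcal Y$ be the set of responses of $\phi$ to ground states. Its members have finite range and are $\Lambda$-invariant, and their common annihilator is $\mathfrak p$. Let $Z$ be the finite group $(U\cap\mathbb Z^d)/\Lambda$.

*Step 1: $\mathfrak p$ splits along $U$.* Let $\mathfrak r\supseteq\mathfrak p$ be the ideal of all $F$ such that each $y\in\mathcal Y$ is annihilated by some power of $F$. Take $F\in\mathfrak p$ with integer coefficients. Write $F=\sum_{a=1}^mX^{t_a}F_a$, with each $F_a$ supported in $U$ and the $t_a$ distinct modulo $U$.

Put $g=q\cdot(\|F\|_1)!$. All prime factors of $1+kg$ exceed $\|F\|_1$, so repeated use of Lemma 3 gives $F(X^{1+kg})\in\mathfrak r$. Since $F_a(X^{1+kg})\equiv F_a$ modulo $\mathfrak p$,

$$\sum_a(X^{gt_a})^k\,X^{t_a}F_a\in\mathfrak r\qquad(k=0,\dots,m-1).$$

Multiplying by the adjugate of the Vandermonde matrix gives $\Delta F_a\in\mathfrak r$ for every $a$, where $\Delta=\prod_{i<j}(X^{g(t_i-t_j)}-1)$. Thus each $y\in\mathcal Y$ satisfies $\Delta^KF_a^Ky=0$ for some $K$.

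The exponents can be removed. For bounded $u$, the equation $(X^t-1)^2u=0$ implies $(X^t-1)u=0$. Also $F_a$ acts on $y$ through $\mathbb Q[Z]$, which is a product of fields, and there $F_a$ is a multiple of $F_a^K$. Hence $\Delta F_a\in\mathfrak p$. No factor of $\Delta$ lies in $\mathfrak p$, because $t_i-t_j\notin U$. As $\mathfrak p$ is prime, $F_a\in\mathfrak p$.

*Step 2: constructing the state.* The ring $R'=\mathbb Q[\mathbb Z^d/\Lambda]$ is a Laurent polynomial ring over $\mathbb Q[Z]$. It is therefore a finite product of Laurent polynomial rings over fields. By Step 1, the image of $\mathfrak p$ is a prime generated by elements of $\mathbb Q[Z]$, so it is the kernel of the projection onto one factor $R''$.

Let $M'=M/\sum_{t\in\Lambda}(X^t-1)M$, and suppose $F\phi=0$ in $M'$. For a ground state $x$, the function $F\phi x$ is then a finite sum of terms $(X^t-1)u_t$ with $t\in\Lambda$ and $u_t$ bounded. Its averages over large boxes of $\Lambda$ tend to zero. It is also $\Lambda$-invariant, so it vanishes. Hence $F\in\mathfrak p$.

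It follows that the component of $\phi$ in the $R''$-part of $M'$ is not a torsion element. Over the fraction field of $R''$, choose a linear form that is nonzero on this component, and clear denominators. This gives an $R$-linear map $\eta:M\to R'$ with $\eta(\phi)\ne0$.

Let $\varepsilon_1,\dots,\varepsilon_c$ be the standard basis of $R^c$. Define the $a$-th coordinate of $x(p)$ to be the coefficient of the identity in $X^p\eta(\varepsilon_a)$. For every filter $\chi$, the value $(\chi x)(p)$ is then the coefficient of the identity in $X^p\eta(\chi)$. So $J_jx=0$ for all $j$, while $\phi x\ne0$. Finally, $x$ is $\Lambda$-invariant and supported on finitely many cosets of $\Lambda$, so it is a $U$-state. □

**Lemma 5.** *Let $(\mathcal U,q)$ be any spanning pair and $V$ any subspace. Then*

$$N_V=\bigcap_{U\in\mathcal U,\;U\subseteq V}N_U,\tag{2}$$

*where an empty intersection is $R^c$. In particular every flat belongs to $\mathcal U$. Moreover, there are $t_1,\dots,t_b\in\mathbb Z^d\setminus V$, with $b\ge0$, such that*

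$$\prod_{a=1}^b(X^{t_a}-1)\,N_V\subseteq N.\tag{3}$$

*Proof.* Let $U\subseteq V$. Sum the translates of a $U$-state over a sufficiently sparse lattice complementary to $U$ in $V$. The result is a $V$-state that agrees with the original on any prescribed finite set. Hence $N_V\subseteq N_U$.

Conversely, let $\phi$ lie in the intersection. For each $U\in\mathcal U$ not contained in $V$, pick $t_U\in q(U\cap\mathbb Z^d)\setminus V$. The filter $\prod_U(X^{t_U}-1)\phi$ annihilates every basic state, so it lies in $N$. For $t\notin V$, the operator $X^t-1$ is injective on functions that vanish far from $V$. Therefore $\phi$ annihilates every $V$-state. This proves (2) and (3). □

Call a nonzero $\phi\in N_U$ **indecomposable** if $\phi|_S\notin N_U$ for every nonempty proper subset $S$ of its support. Let $\Gamma_U$ be the group generated by all $t-t'$ with $t,t'$ in the support of a common indecomposable filter.

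**Corollary 6.** *The flats are exactly the members of the family in Proposition 4. For each flat $U$, the reach $U^+$ exists, equals the span of $\Gamma_U$, and contains $U$. If $c=1$, then $U^+=U$.*

*Proof.* Let $U\in\mathcal U$ and $V\subsetneq U$. The response of $\phi_U$ to a $V$-state is periodic in a direction outside $V$ and vanishes far from $V$, so it is zero. Hence $U$ is a flat. Lemma 5 gives the converse.

Every member of $N_U$ is a sum of indecomposable filters. So $N_U$ splits along $H$ exactly when $H\supseteq\Gamma_U$, which identifies $U^+$.

Suppose $t\in U\cap\mathbb Z^d$ lies outside $U^+$. For large $k$, no translate of $U^+$ meets the supports of both $\phi_U$ and $X^{qkt}\phi_U$. Their difference lies in $N\subseteq N_U$, so splitting gives $\phi_U\in N_U$, a contradiction. Thus $U\subseteq U^+$.

Let $c=1$. A $U$-state with period lattice $\Lambda\subseteq U$ can be viewed as an element of $\mathbb Q[\mathbb Z^d/\Lambda]$, on which filters act by multiplication. As in Step 2, this ring is a product of Laurent polynomial rings over fields, in variables transverse to $U$. The elements killed by all $J_j$ form the product of those factors in which all $J_j$ vanish. This set is closed under extracting the part of a given transverse degree. So the restriction of a $U$-state to a translate of $U$ is again a $U$-state, and $N_U$ splits along $U$. □

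## 4. The Primal-Dual Algorithm

Let the prior be nested. After a unimodular change of coordinates, which permutes $\mathcal V$, every flat and every reach is one of the subspaces $V_k=\operatorname{span}(e_1,\dots,e_k)$, $0\le k\le d$. Take $q$ from Proposition 4, and put $N_k=N_{V_k}$ and $N_{-1}=R^c$. Then $N_{-1}\supseteq N_0\supseteq\dots\supseteq N_d=N$.

**Lemma 7.** *Let $1\le k\le d$. The module $N_{k-1}$ is generated by filters supported in $V_k$. If the prior is thin, it is generated by filters supported in $V_{k-1}$. Moreover, $(X_i^q-1)N_{k-1}\subseteq N$ for $i\le k$.*

*Proof.* By (2), $N_{k-1}$ is either $R^c$ or $N_U$ for the largest flat $U\subseteq V_{k-1}$. In the latter case $U^+\subseteq V_k$, and $U^+\subseteq V_{k-1}$ if the prior is thin. Splitting and translating a set of generators gives the first two claims.

For the last claim, $N_{k-1}$ annihilates the basic states of flats of dimension below $k$. The operator $X_i^q-1$ annihilates all other basic states. □

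In Sections 4.1–4.3 the prior is also thin. We first replace $f$ by a pairwise energy that charges changes of label more and more coarsely along successive axes. We then minimize that energy approximately by merging labels.

### 4.1. Lift

Let $\Sigma$ be the finite set of maps $\mathbb Z^d\to\mathcal L$ with period $q$ in each coordinate. For $0\le k\le d$, write $\sigma\sim_k\sigma'$ if $N_{k-1}$ annihilates $\sigma-\sigma'$. Let $\sim_{d+1}$ relate all pairs. These equivalence relations are translation invariant and become coarser as $k$ grows, and $\sim_0$ is equality.

Identify $\mathcal V$ with $\{0,\dots,n-1\}^d$. A **lifted labeling** $s$ assigns some $s_p\in\Sigma$ to each pixel, and its **projection** is $x(p)=s_p(p)$. It can have two kinds of **faults**.

* A torus edge $\{p,p+e_k\}$ is faulty if $s_p\not\sim_ks_{p+e_k}$.
* A pixel $p$ is faulty if $s_p$ is not a ground state, or if $p_k=0$ and $s_p\not\sim_kX_k^ns_p$ for some $k$.

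The last condition handles the wrap-around when $q$ does not divide $n$.

**Lemma 8.** *There are constants $C_1,C_2$ with the following properties.*

*(a) The projection of a lifted labeling with $m$ faults violates at most $C_1m$ cliques.*

*(b) A labeling that violates $m$ cliques is the projection of a lifted labeling with at most $C_2m$ faults.*

*Proof.* (a) Extend $s$ to $\mathbb Z^d$ by $s_{p+nz}=X^{-nz}s_p$, so that $x(p)=s_p(p)$ everywhere. Let $B$ be the bounding box of a clique, with corner $a$, and suppose it contains no fault. Then every $s_p$ with $p\in B$ is a ground state. Neighbors in $B$ along axis $k$ are $\sim_k$-equivalent, including across the wrap-around.

Put $p^{(k)}=(a_1,\dots,a_{k-1},p_k,\dots,p_d)$. For $p\in B$,

$$x(p)=s_a(p)+\sum_{k=1}^d\big(s_{p^{(k)}}-s_{p^{(k+1)}}\big)(p).$$

On each translate of $V_{k-1}$ that meets $B$, the $k$-th summand is the restriction of a single function annihilated by $N_{k-1}$. Extend it by zero on the other translates. By Lemma 7, $N_{k-1}$ has generators supported in $V_{k-1}$, so it annihilates this extension. In particular every $J_j$ does. The clique is therefore not violated. Each fault lies in boundedly many such boxes, which proves (a).

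(b) Let $x^{[p]}$ be the $q$-periodic function that agrees with $x$ on $p+\{0,\dots,q-1\}^d$. We claim that if $x$ is a ground state, then

$$x^{[p]}\text{ is a ground state, and }x^{[p]}\sim_kx^{[p+e_k]}\text{ for }1\le k\le d.\tag{4}$$

These are local linear identities in $x$, so it suffices to check basic states. By thinness, a basic $V_j$-state is a sum of basic states each supported on one translate of $V_j$. Let $x$ be one of these. Then $x^{[p]}$ is zero or a locally finite sum of translates of $x$, so $N_j$ annihilates it. This gives the first part of (4), and the second part for $k>j$. For $k\le j$ we have $x^{[p]}=x^{[p+e_k]}$. The claim follows.

There is a radius $r_0$ such that (4) holds at $p$ for any $x\in\mathcal L^{\mathbb Z^d}$ with no violated clique within distance $r_0$ of $p$. Otherwise, by compactness, a limit of counterexamples would be a ground state that fails (4).

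Given a labeling $x$ of $\mathcal V$, set $s_p=x^{[p]}$. Every fault not involving the wrap-around is near a violated clique. Now let $p_k=0$, and suppose no violated clique is within $r_0$ of the line $p+\mathbb Ze_k$. Then all the functions $x^{[p+te_k]}$ are $\sim_k$-equivalent. Taking $t=n-1$ shows that the wrap-around edge is not faulty. Taking $t=n$ gives $s_p\sim_kX_k^{-n}s_p$, and hence $s_p\sim_kX_k^ns_p$. Each violated clique is near boundedly many pixels and axis lines, which proves (b). □

Put $w=C_1f^{\max}$. Let $u_p(\sigma)$ equal $f_p(\sigma(p))$, plus $w$ if $\sigma$ makes $p$ faulty. For $S\subseteq\mathcal V$, let $F_S(s)$ count the faulty edges inside $S$, and define

$$u_S(s)=\sum_{p\in S}u_p(s_p),\qquad E_S(s)=u_S(s)+wF_S(s).$$

By Lemma 8(a), the projection of $s$ has energy at most $E_{\mathcal V}(s)$.

### 4.2. Merge

The algorithm maintains a partition of $\Sigma$. Each part $A$ carries a lifted labeling $s^A$ with values in $A$, a height function $h_A:\mathcal V\to\mathbb Q$, and a number $W_A$. We write $h(S)=\sum_{p\in S}h(p)$.

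**Algorithm 1**

```
For each σ in Σ, create A = {σ} with s^A ≡ σ, h_A(p) = u_p(σ), W_A = 0.
for k = 0, ..., d do
    while two parts A0, A1 lie in the same class of ~_{k+1} do
        replace them by A = A0 ∪ A1, using MERGE(A0, A1, k)
    end while
end for
return the projection of s^Σ
```

Call the edges along axes $1,\dots,k$ the *$k$-edges*, and let $\partial_kS$ count the $k$-edges leaving $S$. MERGE sets $W=\max(W_{A_0},W_{A_1})$ and $\gamma=2W+w$. It uses one max-flow to find a set $T\subseteq\mathcal V$ minimizing

$$h_{A_0}(T)+h_{A_1}(\mathcal V\setminus T)+\gamma\,\partial_kT.$$

By max-flow min-cut duality, this also yields values $\lambda_{pp'}=-\lambda_{p'p}\in[-\gamma,\gamma]$ on the $k$-edges that satisfy complementary slackness. Writing $h'(p)=h_{A_0}(p)+\sum_{p'}\lambda_{pp'}$, the conditions are:

* $\lambda_{pp'}=\gamma$ whenever $p\in T$ and $p'\notin T$;
* $h'\le h_{A_1}$ on $T$, and $h'\ge h_{A_1}$ off $T$.

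MERGE lets $s^A$ equal $s^{A_0}$ on $T$ and $s^{A_1}$ elsewhere. It sets $h_A=\min(h',h_{A_1})$ and $W_A=W+\gamma$.

The next lemma says that the heights account for the cost on every region, up to a boundary term.

**Lemma 9.** *Let $A$ be created in round $k$, with singletons counted in round $0$. For every $S\subseteq\mathcal V$ and every $s$ with values in $A$ on $S$,*

$$E_S(s^A)\le h_A(S)+W_A\,\partial_kS,\tag{5}$$

$$h_A(S)\le u_S(s)+2W_AF_S(s)+W_A\,\partial_kS.\tag{6}$$

*Proof.* Both statements hold for singletons. Let $A=A_0\cup A_1$. Since $\partial_k$ increases with $k$, we may use the inequalities for $A_0$ and $A_1$ with $\partial_k$.

The sets $A_0,A_1$ are disjoint unions of $\sim_k$-classes inside one $\sim_{k+1}$-class. So an edge with one label in each is faulty exactly when it is a $k$-edge. If $S=S_0\sqcup S_1$ with $m$ $k$-edges between the two parts, then $\partial_kS_0+\partial_kS_1=\partial_kS+2m$.

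For (5), take $S_0=S\cap T$ and $S_1=S\setminus T$. Induction gives

$$E_S(s^A)\le h_{A_0}(S_0)+h_{A_1}(S_1)+\gamma m+W\partial_kS.$$

The slackness conditions give

$$h_A(S)=h'(S_0)+h_{A_1}(S_1)\ge h_{A_0}(S_0)+h_{A_1}(S_1)+\gamma m-\gamma\,\partial_kS.$$

Together these imply (5).

For (6), take $S_i=\{p\in S:s_p\in A_i\}$, so that $F_S(s)=F_{S_0}(s)+F_{S_1}(s)+m$. Then

$$\begin{aligned}h_A(S)&\le h'(S_0)+h_{A_1}(S_1)\le h_{A_0}(S_0)+h_{A_1}(S_1)+\gamma(m+\partial_kS)\\&\le u_S(s)+2W\big(F_{S_0}(s)+F_{S_1}(s)\big)+(2W+\gamma)m+(W+\gamma)\partial_kS.\end{aligned}$$

Since $2W+\gamma\le2W_A$, this proves (6). □

### 4.3. Approximation bound

**Theorem 10.** *Fix a nested thin prior and a finite label set. Algorithm 1 uses a constant number of max-flows on graphs of size $O(|\mathcal V|)$. It returns $x$ with*

$$f(x)\le D(x^*)+C\,\frac{f^{\max}}{f^{\min}}\,P(x^*),$$

*where $C$ depends only on the prior and the label set.*

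*Proof.* There are $|\Sigma|-1$ merges. Each sets $W_A=3W+w$, so $2W_\Sigma\le3^{|\Sigma|}w$. The labeling $x^*$ violates at most $P(x^*)/f^{\min}$ cliques. Let $s^*$ be its lift from Lemma 8(b). Applying Lemma 9 to $S=\mathcal V$, which has no boundary, gives

$$f(x)\le E_{\mathcal V}(s^\Sigma)\le h_\Sigma(\mathcal V)\le u_{\mathcal V}(s^*)+2W_\Sigma F_{\mathcal V}(s^*)\le D(x^*)+3^{|\Sigma|}C_1C_2\frac{f^{\max}}{f^{\min}}P(x^*).\qquad\square$$

The constants are large, and we make no claim about practical speed.

### 4.4. Nested priors that are not thin

**Theorem 11.** *Fix a nested prior and a finite label set. With $O(|\mathcal V|)$ arithmetic operations, one can minimize $D$ over the labelings with $P=0$, or report that there are none. Within the same time one can find $x$ with*

$$f(x)\le D(x^*)+r|\mathcal V|\,\frac{f^{\max}}{f^{\min}}\,P(x^*).$$

*Proof.* For $1\le k\le d$, let $G_k$ be a finite list of generators of $N_{k-1}$ supported in $V_k$. Let $G_0$ be the standard basis of $R^c$, and put $y^k=G_kx$. The values of $y^k$ come from a fixed finite set. On a *$k$-slice*, meaning a translate of $V_k$ in $\mathcal V$, they depend only on the labels in that slice.

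Since $N_k\subseteq N_{k-1}$, we have $G_{k+1}=B_kG_k$ for a matrix $B_k$ over $R$, for each $k<d$. We may discard all monomials of $B_k$ outside $V_{k+1}$. Similarly, $(J_j)_j=B_dG_d$ for some matrix $B_d$.

Call a labeling of a $k$-slice *admissible* if, for each $j\le k$, the field $y^j$ has period $q$ along the first $j$ axes on that slice. Its *signature* is the restriction of $y^k$. There are boundedly many signatures. By Lemma 7, a labeling with $P=0$ is admissible on every slice.

We compute the least data cost of each signature on each $k$-slice, by induction on $k$. For $k=0$ this is the data term.

Fix a $(k+1)$-slice and a $q$-periodic target $\tau$. A labeling is admissible with signature $\tau$ exactly when its $n$ constituent $k$-slices are admissible and their signatures satisfy $B_ky^k=\tau$. On each constituent slice, this equation involves boundedly many consecutive signatures, and periodicity lets us check it in constant time. Dynamic programming around the cycle therefore takes $O(n)$ operations. The total over all slices is $O(|\mathcal V|)$. Finally, we take the best signature $\tau$ of $\mathcal V$ with $B_d\tau=0$.

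For the bound, return the better of this labeling and a pointwise minimizer of $D$. If $P(x^*)=0$, the first is optimal. Otherwise $P(x^*)\ge f^{\min}$, and the second has energy at most $D(x^*)+r|\mathcal V|f^{\max}$. □

## 5. Hardness for Priors That Are Not Nested

We show that a prior that is not nested lets signals travel in two directions and cross at no cost.

**Lemma 12.** *If the prior is not nested, there are flats $U,U'$ and vectors $v\in\Gamma_U$, $v'\in\Gamma_{U'}$ with $v'\notin U+\mathbb Qv$ and $v\notin U'+\mathbb Qv'$.*

*Proof.* If some flat has $\dim U^+\ge\dim U+2$, take $U'=U$ and choose $v,v'\in U^+$ independent modulo $U$. Otherwise there are incomparable subspaces $H\in\{U,U^+\}$ and $H'\in\{U',U'^+\}$ for some flats $U,U'$. Take $v\in H\setminus H'$ and $v'\in H'\setminus H$. In both cases, Corollary 6 lets us scale the vectors into $\Gamma_U$ and $\Gamma_{U'}$. □

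**Theorem 13.** *For every prior that is not nested there is an $L_0$ with the following property. For every finite $\mathcal L\supseteq\{-L_0,\dots,L_0\}^c$ and any penalties as in (1), deciding whether $f(x^*)=0$ is NP-hard, even with data terms in $\{0,1\}$. Hence no polynomial-time algorithm achieves any approximation ratio, unless P = NP.*

*Proof.* We reduce from 3-coloring a graph on $\{1,\dots,m\}$, with $m\ge2$. Take $U,U',v,v'$ from Lemma 12. In this proof all constants depend only on the prior. We describe the rows, which use $U$ and $v$. The columns are built in the same way from $U'$ and $v'$.

*Links and atoms.* Choose finitely many integral indecomposable filters of $N_U$ whose support differences generate $\Gamma_U$. Their translates are called *links*. Write $\phi[x]=(\phi x)(0)$.

For each chosen filter $\phi$ and each nonempty proper subset $S$ of its support, we have $\phi|_S\notin N_U$. So we can choose an integral $U$-state $\xi$ with $\phi|_S[\xi]\ne0$. The translates of these finitely many states are called *atoms*. By construction:

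(∗) If $\phi$ is a link, $S\subseteq\operatorname{supp}\phi$, and $\phi|_S[\alpha]=0$ for all atoms $\alpha$, then $S$ is empty or the whole support.

Atoms are periodic along $U$. Hence only $O(1)$ distinct atoms have support within a given bounded distance of any one translate of $U$.

*Rows.* Put $z_{ij}=K(iv'+jv)$ for $1\le i,j\le m$, where $K$ is a constant. Since $v\in\Gamma_U$, some sequence of links joins $0$ to $v$, with consecutive supports intersecting. Repeating this sequence joins $z_{i1},\dots,z_{im}$. These links form *row $i$*. The atoms of the row are all atoms whose support meets one of its links.

The links and atoms of row $i$ lie within a constant distance, independent of $K$, of the set $[z_{i1},z_{im}]+U$. Call this neighborhood the *zone* of the row. Because $v'\notin U+\mathbb Qv$, a large $K$ makes the zones of different rows disjoint. Column $j$ joins $z_{1j},\dots,z_{mj}$, and for large $K$ the column zones are disjoint from each other as well.

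*Shifts and the grid size.* Take $t_1,\dots,t_b\notin U$ from (3) with $V=U$. That inclusion remains true if each $t_a$ is replaced by an integer multiple. Replace $t_a$ by $(K'm)^at_a$ for a large constant $K'$. Modulo $U$, the union of the row zones has diameter $O(m)$. So every nonempty sum of distinct $t_a$ moves every row link outside all row zones. Do the same for the columns.

Choose $n=m^{O(1)}$ divisible by the periods of all atoms. Take it large enough that reduction modulo $n$ is injective on:

* the union of the supports of all row and column links;
* the image of the row zones and shifted row links in $\mathbb Z^d/(U\cap\mathbb Z^d)$;
* the corresponding image for the columns.

Summing an atom over its distinct translates by $n\mathbb Z^d$ gives a ground state on $\mathcal V$. The properties above persist on $\mathcal V$.

*Data terms.* For each atom $\alpha$ of a row or column and each color $g\in\{1,2,3\}$, choose a nonnegative exponent $e(\alpha,g)=O(1)$. Use even exponents for rows and odd exponents for columns. Within a row or column, give distinct pairs $(\alpha,g)$ distinct exponents whenever their atoms meet a common link of it. Each pair has $O(1)$ conflicts, so a greedy choice works.

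For an integer constant $\Theta$ fixed below, put

$$\omega_g=\sum_{\text{row atoms }\alpha}\Theta^{e(\alpha,g)}\alpha,\qquad\omega'_g=\sum_{\text{column atoms }\alpha}\Theta^{e(\alpha,g)}\alpha.$$

At $z_{ii}$, allow only the color pairs $(g,g')$ with $g=g'$. At $z_{ij}$ for an edge $ij$, allow only those with $g\ne g'$. At every other pixel allow all pairs. Let $f_p$ be $0$ on the labels $\omega_g(p)+\omega'_{g'}(p)$ with $(g,g')$ allowed at $p$, and $1$ on all other labels. The labels of cost zero have coordinates bounded by a constant $L_0$.

*A coloring gives energy zero.* Given a proper coloring $(g_i)$, sum the atoms of row $i$ and of column $i$ with coefficients $\Theta^{e(\alpha,g_i)}$, over all $i$. The result is a ground state. Each pixel lies in at most one row zone and at most one column zone, so every data term vanishes.

*Energy zero gives a coloring.* Suppose $f(x)=0$. At each pixel choose an allowed pair $(g(p),g'(p))$ with $x(p)=\omega_{g(p)}(p)+\omega'_{g'(p)}(p)$. Let $\phi$ be a row link. Since $x$ is a ground state, (3) gives

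$$\sum_{I\subseteq\{1,\dots,b\}}(-1)^{|I|}\big(X^{\sum_{a\in I}t_a}\phi\big)[x]=0.$$

Substitute the chosen expressions for $x(p)$. The left side becomes a polynomial in $\Theta$ whose integer coefficients are bounded by a constant independent of $\Theta$ and $m$. We fix $\Theta$ larger than twice this constant, so every coefficient must vanish.

The terms with $I\ne\emptyset$ avoid the row zones and contribute only odd powers of $\Theta$. So, for a row atom $\alpha$ that meets $\phi$ and a color $g_0$, the coefficient of $\Theta^{e(\alpha,g_0)}$ is exactly $\phi|_S[\alpha]$, where $S=\{p\in\operatorname{supp}\phi:g(p)=g_0\}$. Thus $\phi|_S[\alpha]=0$. The same holds trivially for atoms that miss $\phi$. By (∗), $g(\cdot)$ is constant on the support of $\phi$.

Consecutive links intersect, so $g(z_{ij})$ is a color $g_i$ depending only on $i$. Likewise $g'(z_{ij})$ is a color $g'_j$ depending only on $j$. The allowed pairs force $g_i=g'_i$ for all $i$, and $g_i\ne g_j$ on every edge. So the graph is 3-colorable. □

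## 6. Examples

### 6.1. Scalar priors

**Curvature.** Take the filters $(X_k-1)^2$ for $k=1,\dots,d$. For $d=2$ this is the second-order stereo prior of [19], here with integer disparities. With three or more consecutive labels it is not weakly associative, because a clique pays nothing for a ramp. Its ground states have finite range, however, so they are constant. The only flat is $\mathbb Q^d$, and Theorem 10 applies. The same holds for the discrete Laplacian, by the maximum principle.

**Wires inside sheets.** In three dimensions, take the filters

$$X_1^2-1,\qquad(X_1+1)(X_2^2-1),\qquad(X_1+1)(X_2+1)(X_3-1).$$

The ground states are $(-1)^{p_1}a(p_2,p_3)+(-1)^{p_2}b(p_3)+\text{const}$. By Lemma 5, the flats are among $V_1\subset V_2\subset V_3$. Theorem 10 applies, although the prior has whole families of free wires and sheets.

**Gradient constancy in video.** The filters $(X_1-1)(X_3-1)$ and $(X_2-1)(X_3-1)$ penalize changes of the spatial gradient over time. Their ground states are $a(p_1,p_2)+b(p_3)$, a static scene plus flicker. The time axis and the image plane are both flats, and neither contains the other. Theorem 13 applies.

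### 6.2. Vector priors

**Integrability.** For $c=d=2$, consider the curl $(X_2-1)x^1-(X_1-1)x^2$. Gradients of finitely supported functions are ground states, so $\{0\}$ is a flat. None of the three single-pixel parts of the curl annihilates all such gradients, so the curl is indecomposable. The reach of $\{0\}$ is therefore $\mathbb Q^2$, and Theorem 13 applies.

**Curl and divergence.** Now add the divergence $(1-X_1^{-1})x^1+(1-X_2^{-1})x^2$. Both coordinates of a ground state become harmonic, and hence constant. The only flat is $\mathbb Q^2$, so Theorem 10 applies.
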